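# The number of runs in fixed precision MCMC estimation of a product, under bounds on bias and mean square error

Claude

*Autonomous unpublished manuscript*

**Abstract.** To estimate a product of expectations $u=\mu_1\cdots\mu_k$ with confidence $1-\alpha$, the median trick runs each of $k$ Markov chains of order $\ln(1/\alpha)$ times. Every run pays for its own burn-in. We ask how many runs are needed if we only know that an average of length $n$ has relative bias and relative mean square error at most about $\kappa/n$. For $\alpha=k^{-\beta}$, $k\to\infty$ and relative precision $\varepsilon\to0$, the answer is $1+\lceil\beta\rceil+o(1)$ runs per factor. The total length of the averages can then be $(2+o(1))\kappa k^2\varepsilon^{-2}\ln(1/\alpha)$, which is optimal for any number of runs. With any smaller constant number of runs per factor, the length grows by a power of $k$, even for adaptive procedures which see whole trajectories. For small $\varepsilon$ and $\alpha$ we also find the minimal cost, burn-in included, up to a universal factor.

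## 0 Introduction

Volumes, partition functions and probabilities of rare events are often written as products of many expectations, each accessible through its own Markov chain. Niemiro and Pokarowski [10] analysed the following scheme. Independent runs fill a table of averages, with one column for each of the $k$ factors. The entries of each row are multiplied, and the median of the products is returned. They obtain $P(|\hat u/u-1|\le\varepsilon)\ge1-\alpha$ with about $2.3\ln(1/2\alpha)$ rows. When they minimize the cost, they set aside the burn-in, which is paid once for every entry.

We ask whether so many entries are needed. The median discards a whole row because of one bad entry. But the precision required of the product makes each entry very accurate, so a bad entry is rare, and it stands out in its column. We show that, for large $k$, one more run per factor can divide the probability of a gross error by about $k$. In particular, confidence $1-1/k$ takes two runs per factor, and a few more for the factors whose two runs disagree. Taking medians within columns does not achieve this, because their biases accumulate (Example 2.8).

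The median trick is due to Nemirovsky and Yudin [9] and to Jerrum, Valiant and Vazirani [5]. For one mean with finite variance, the optimal constant 2 in the sample size is attained by Catoni [1] and by Lee and Valiant [8]. Huber [4] attains it for relative precision and applies it to products. Used on row products, all these methods need at least of order $\ln(1/\alpha)$ rows. So the constant 2 is not new. What is new, to our knowledge, is that a bounded number of runs per factor can attain it, together with the exact value of this number and the price of using fewer.

We borrow the influence function from Catoni and Giulini [2] and the one-step correction of a median from [4]. The stopping rule is in the spirit of Wald's sequential test [11]. Rare outliers which imitate another mean are a standard tool for lower bounds, cf. [3].

Our only assumption is the pair of bounds on bias and mean square error (MSE) through which the chains enter the final proof in [10]. This is the setting in which the median trick is useful; MSE bounds are available even for polynomially ergodic chains and unbounded functions [7]. Our upper bound holds in particular under the spectral assumptions of [10]. Our lower bounds concern the whole class defined by the two bounds. They are not claimed for the subclass with a given spectral gap and bounded functions, where exponential inequalities apply to a single run [6].

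Section 1 describes the algorithm and states the results. Section 2 treats independent random variables, and Section 3 constructs the chains for the lower bounds. The proofs are completed in Section 4.

## 1 Main result

For $j=1,\dots,k$ we have a Markov chain with initial state $x_j$ and a function $f_j\ge0$ with stationary mean $\mu_j>0$. A *run* of length $n$ starts at $X_0=x_j$, discards $t\ge1$ states and returns $Y=\frac1n\sum_{i=t}^{t+n-1}f_j(X_i)$. We call the states $X_i$ with $i\ge t$ *retained*. Assume that, for a known $\kappa\ge1$, all $j$ and all $n\ge1$,

$$E\Big(\frac{Y}{\mu_j}-1\Big)^2\le\frac\kappa n\Big(1+\frac\kappa n\Big),\qquad \Big|\frac{EY}{\mu_j}-1\Big|\le\frac\kappa n. \tag{1.1}$$

Under the assumptions of [10], and with the burn-in chosen there, this holds with $\kappa=2\varrho_*/\mu_*$; see [10, (4.2)]. Here $\mu_*$ is a lower bound on the means and $1/\varrho_*$ is a lower bound on the singular value gaps.

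Put $\psi(x)=x-x^3/6$ for $|x|\le\sqrt2$, and $\psi(x)=\pm2\sqrt2/3$ for $\pm x>\sqrt2$. We allow $\ln0=-\infty$. The median of an even number of values is the lower one. The algorithm has two tuning parameters, $\theta$ and $h$.

> **input:** $t,n,k,m,\theta,h$ and the $k$ chains
>
> **for** $j=1$ **to** $k$ **do**
>
> - make independent runs $Y_{1j},Y_{2j},\dots$ of length $n$, and put $V_i=\theta\ln Y_{ij}$
> - stop at the first $s=s_j$ such that some closed interval of length $h$ contains at least $(s+m)/2$ of $V_1,\dots,V_s$
> - compute $V_*=\operatorname{med}(V_1,\dots,V_s)$
> - compute $Z_j=\exp\big\{\theta^{-1}\big[V_*+\frac1m\sum_{i=1}^m\psi(V_i-V_*)\big]\big\}$
>
> **end for**
>
> **output:** $\hat u=Z_1\cdots Z_k$

Thus we sample a column until the agreeing runs outnumber the others by $m$. Always $s_j\ge m$, and typically $s_j=m$.

We compare this algorithm with general *procedures*. At each move, a procedure either starts a new run of some chain at $x_j$ or advances an existing run by one step. It sees all states and function values, and it may be adaptive and randomized. It has no other access to the chains. Its *cost* is the number of generated states, which we assume to be bounded. We count only the runs which get past the burn-in.

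A procedure is *valid* if $P(|\hat u/u-1|\le\varepsilon)\ge1-\alpha$ for all finite, irreducible and aperiodic chains with $0\le f_j\le1$ which satisfy (1.1). Write

$$L=\ln\frac4\alpha,\qquad G=\sqrt{\frac{2kL}{m}},\qquad H=\Big(\frac{4k}{\alpha}\Big)^{1/(2m)}. \tag{1.2}$$

**Main Theorem.** *For every $0<\eta<1$ there is $C=C(\eta)$ such that the following holds for $0<\varepsilon\le1/C$.*

*(a) Let $k\ge C$ and $0<\alpha<1/2$. If*

- *the chains satisfy (1.1);*
- *$2\le m\le L$;*
- *$n\ge(1+\eta)\,\kappa\,\varepsilon^{-2}(G+H)^2$,*

*and $h,\theta$ are given by (4.1), then with probability at least $1-\alpha$ the algorithm makes at most $mk+\min(mk,CL)$ runs and $|\hat u/u-1|\le\varepsilon$.*

*(b) Let $k\ge1$ and $0<\alpha\le1/C$. Suppose a valid procedure always uses at most $R$ runs and $N$ retained states. Then $R\ge k$ and*

$$N\ge(2-\eta)\,\kappa k^2\varepsilon^{-2}\ln(1/\alpha).$$

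*If moreover $R\le(m+1)k-l$ for integers $m\ge1$ and $1\le l\le k$, then*

$$N\ge\kappa\,\varepsilon^{-2}\,ml\,\Big[(1-\eta)\Big(\frac{l}{4\alpha}\Big)^{1/m}-Ck\Big].$$

Aborting the algorithm when it would exceed the number of runs in (a) gives a valid procedure. For fixed $m$ and $L=o(k)$, each of the terms $G$ and $H$ is matched in (b) when it dominates the other. The constants agree too, except for a factor 16 in $\alpha$ in the term $H$. We have not optimized $C$, and the value given by the proof is very large.

**1.3 Corollary.** *Fix $\beta>0$. Let $\alpha=k^{-\beta}$, $k\to\infty$ and $\varepsilon\to0$. There is a valid procedure with*

$$R=(1+\lceil\beta\rceil+o(1))\,k,\qquad N=(2+o(1))\,\kappa k^2\varepsilon^{-2}\ln(1/\alpha).$$

*For fixed $0<\gamma\le1$, every valid procedure with $R\le(1+\lceil\beta\rceil-\gamma)k$ eventually has*

$$N\ge c(\beta,\gamma)\,\kappa\,\varepsilon^{-2}k^{1+(1+\beta)/\lceil\beta\rceil},$$

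*where $c(\beta,\gamma)>0$ and the exponent of $k$ exceeds 2.*

In this regime the bound of [10] uses about $2.3\beta\ln k$ runs per factor and has $19.3$ in place of 2.

**1.4 Corollary.** *Let $\varepsilon$ and $\alpha$ be smaller than a suitable universal constant. For all $k,t,\kappa\ge1$, the least worst-case cost of a valid procedure is within a universal factor of*

$$\frac{\kappa k^2L}{\varepsilon^2}+kt\Big(1+\frac{L}{\ln K}\Big),\qquad\text{where } K=2k+\frac{t\varepsilon^2}{\kappa}.$$

The corresponding burn-in term in [10] is of order $ktL$.

## 2 Products of corrected medians of independent random variables

In this section the $Y_{ij}\ge0$ are independent, and identically distributed for each $j$. We assume that $W_{ij}=Y_{ij}/\mu_j-1$ satisfy

$$EW_{ij}^2\le v,\qquad |EW_{ij}|\le v. \tag{2.1}$$

We have $|\psi|\le1$ and $1-\psi'(x)=\min(1,x^2/2)$. By [2, Lemma 3.1], for all real $x$,

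$$e^{\pm\psi(x)}\le1\pm x+x^2/2. \tag{2.2}$$

**2.3 Lemma.** *Let $W\ge-1$ satisfy (2.1), and let $\theta\ge4$. Put $\xi=\theta\ln(1+W)$ and $w=\theta^2v$. Then*

$$Ee^{\pm\psi(\xi)}\le\exp\Big\{w\Big(\frac12+\frac4\theta\Big)\Big\},\qquad E\min(1,\xi^2)\le4w.$$

*Proof.* If $|W|\le1/2$, then $|\xi-\theta W|\le\theta W^2$. If $|W|>1/2$, then $\xi$ and $\theta W$ have the same sign and exceed $\sqrt2$ in modulus. In both cases $|\psi(\xi)-\psi(\theta W)|\le\theta W^2$ and $\min(1,|\xi|)\le2\theta|W|$. The latter gives the second claim.

The exponential function is 3-Lipschitz on $[-1,1]$, so (2.2) yields

$$e^{\pm\psi(\xi)}\le1\pm\theta W+\theta^2W^2/2+3\theta W^2.$$

Taking expectations gives the first claim. ∎

**2.4 Lemma.** *Consider a random walk started at 0, with i.i.d. steps $\pm1$.*

*(i) If an upward step has probability $p<1/2$, the walk ever reaches $m$ with probability $(p/(1-p))^m$.*

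*(ii) Suppose a downward step has probability $p\le q$. Let $z\ge1$ and $qz\le1/5$. Then the number $D$ of downward steps made before reaching $m$ satisfies $Ez^D\le e^{2qzm}$.*

*Proof.* Part (i) is the gambler's ruin formula. For (ii), put $b=1+2pz$. Then $b^2\le2$, so $(1-p)/b+pzb\le1$. Let $S_s$ be the position and $D_s$ the number of downward steps at time $s$. Then $z^{D_s}b^{-S_s}$ is a nonnegative supermartingale. The walk reaches $m$ almost surely, and optional stopping gives $Ez^D\le b^m$. ∎

**2.5 Theorem.** *For every $0<h\le1/2$ there is $k_0(h)$ with the following property. Assume (2.1), $k\ge k_0(h)$, $0<\alpha<1/2$, $2\le m\le L$ and $\sqrt v\,(G+H)\le h$. Apply the algorithm with*

$$\theta=\frac{2L}{m\sqrt v\,(G+hH)}.$$

*Then, with probability at least $1-\alpha$,*

$$|\ln(\hat u/u)|\le(1+3000h)\sqrt v\,(G+H)\quad\text{and}\quad\sum_j(s_j-m)\le\min(mk,\,350L/h^2).$$

*Proof.* Put $\Lambda=L/m\ge1$, $w=\theta^2v$, $q=16w/h^2$ and $\xi_{ij}=\theta\ln(Y_{ij}/\mu_j)$. Then

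$$\theta\ge2/h,\qquad mkw\le2L,\qquad P(|\xi_{ij}|>h/2)\le q, \tag{2.6}$$

the last by Lemma 2.3. Since $H^2=k^{1/m}e^\Lambda$ and $m\ge2$,

$$(G+hH)^2\ge G^{1/2}(hH)^{3/2}\ge h^{3/2}k^{1/8+1/m}e^{3\Lambda/4}.$$

Now $w=4\Lambda^2/(G+hH)^2$, and $\Lambda^2e^{-\Lambda/4}$ is bounded. We can therefore choose $k_0\ge\max(32,h^{-2})$ so that

$$q\le\tfrac1{16}\,k^{-1/m}e^{-\Lambda/2}. \tag{2.7}$$

Let $I_j$ be an interval which stops column $j$, translated by $-\theta\ln\mu_j$. It contains at least $(s_j+m)/2$ of the values $\xi_{ij}$, $i\le s_j$. Hence it contains their median, which we denote by $c_j$. Let $d_j$ be the distance from 0 to $I_j$, so that $|c_j|\le d_j+h$. Finally, put

$$Q_j=\sum_{i\le m}\min(1,\xi_{ij}^2),\qquad \delta=\sqrt v\,(H+1),\qquad y=-\theta\ln(1-\delta).$$

As $hG\ge1$, we have $\delta\le\sqrt v\,(H+hG)\le h$. Consider five events:

1. $\big|\sum_j\sum_{i\le m}\psi(\xi_{ij})\big|\le(2+4h)L$;
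2. $\sum_jQ_j\le16L$;
3. $\sum_j(s_j-m)\le\min(mk,350L/h^2)$;
4. $d_j\le y$ for all $j$;
5. $d_j>h$ for at most one $j$.

We first bound their probabilities of failure.

By Lemma 2.3 and (2.6), the exponential moment of the sum in event 1, taken with either sign, is at most $e^{(1+4h)L}$. So event 1 fails with probability at most $2e^{-L}$.

Since $e^x\le1+(e-1)x$ on $[0,1]$, we have $E\exp\sum_jQ_j\le e^{4(e-1)mkw}\le e^{14L}$. So event 2 fails with probability at most $e^{-2L}$.

For event 3, let a walk step up when $|\xi_{ij}|\le h/2$ and down otherwise. Column $j$ has stopped by the time this walk reaches $m$. Thus $s_j-m\le2D_j$, where $D_j$ counts the downward steps until then. Apply Lemma 2.4(ii) with $z=e$ and with $z=e^{\Lambda/2}$, both permitted by (2.7). The columns are independent, so

$$P\Big(\sum_jD_j>175L/h^2\Big)\le e^{(64e-175)L/h^2}\le e^{-4L},$$

$$P\Big(\sum_jD_j>mk/2\Big)\le e^{mk/8-kL/4}\le e^{-4L}.$$

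If $d_j>y$, then the walk which steps up when $|\xi_{ij}|>y$ reaches $m$. Such a step requires $|W_{ij}|>\delta$, which has probability at most $(H+1)^{-2}$. By Lemma 2.4(i), event 4 fails with probability at most $kH^{-2m}=e^{-L}$.

In the same way, (2.7) gives

$$\sum_jP(d_j>h)\le k(2q)^m\le8^{-m}e^{-L/2}.$$

By independence of the columns, event 5 fails with probability at most the square of this sum.

Since $e^{-L}=\alpha/4<1/8$, these failure probabilities add up to less than $\alpha$. From now on assume that all five events hold. Write

$$m\theta\ln(Z_j/\mu_j)=\sum_{i\le m}\psi(\xi_{ij})+\Delta_j,\qquad \Delta_j=\sum_{i\le m}\big[c_j+\psi(\xi_{ij}-c_j)-\psi(\xi_{ij})\big].$$

The formula for $1-\psi'$ shows that

$$|c+\psi(x-c)-\psi(x)|=\Big|\int_0^c\big(1-\psi'(x-a)\big)\,da\Big|\le|c|\min(1,x^2+c^2).$$

This bound holds also for $x=-\infty$.

Suppose $d_j\le h$. Then $|c_j|\le2h\le1$ and $|\Delta_j|\le2h(Q_j+mc_j^2)$. As $c_j$ is a median, at least $m/2$ indices $i\le s_j$ satisfy $|\xi_{ij}|\ge|c_j|$. At most $s_j-m$ of them exceed $m$. Hence $mc_j^2/2\le Q_j+(s_j-m)c_j^2$, and

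$$|\Delta_j|\le2h\big(3Q_j+8h^2(s_j-m)\big).$$

By events 2 and 3, these columns contribute at most $5696hL$ in total.

There is at most one other column, and for it $|\Delta_j|\le m|c_j|\le my+hL$. Together with event 1 this gives

$$m\theta\,|\ln(\hat u/u)|\le(2+5701h)L+my.$$

Divide by $m\theta$ and use $-\ln(1-\delta)\le(1+h)\delta$. We obtain

$$|\ln(\hat u/u)|\le(1+2851h)\sqrt v\,(G+hH)+(1+h)\sqrt v\,(H+hG),$$

which is at most $(1+3000h)\sqrt v\,(G+H)$. ∎

**2.8 Example.** Neither order of the plain median and the product satisfies such a bound. Take $2m-1\ge3$ rows and $Y_{ij}=\mu_j(1+g(\zeta_{ij}-p))$. Here the $\zeta_{ij}$ are independent Bernoulli$(p)$ variables and $pg^2=v\le1$, so (2.1) holds.

First let $g=4\varepsilon$, $\varepsilon<1/2$ and $kv\le4\varepsilon^2$, so that $kp\le1/4$. A row contains some $\zeta_{ij}=1$ with probability at least $kp/2$. Its product is then at least

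$$u(1+g)(1-gp)^k\ge u(1+4\varepsilon)(1-\varepsilon)>u(1+\varepsilon).$$

So the median of products fails with probability at least $(kp/2)^m$, and it needs $1/v\ge k\alpha^{-1/m}/(32\varepsilon^2)$.

Next let $p=1/10$. The ones form a majority in a column with probability at most $0.03$. So the relative error of each column median has mean at most $-0.07g$ and variance at most $g^2$. By Chebyshev's inequality, the product of medians is at most $ue^{-0.05kg}$ with probability tending to 1 as $k\to\infty$. It therefore needs $1/v$ at least of order $k^2/\varepsilon^2$.

For $m=2$ and $\alpha=1/k$, the two rules require $\varepsilon^2/v$ at least of order $k^{3/2}$ and $k^2$, respectively. Theorem 2.5 requires order $k\ln k$.

## 3 Chains for the lower bounds

Call a random sequence $F_1,F_2,\dots$ in $[0,1]$ *admissible with mean* $\mu>0$ if it has the following properties:

- it has finitely many possible paths, each eventually equal to $\mu$;
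- $EF_i=\mu$ for all $i$;
- $\operatorname{Var}(F_1+\dots+F_n)\le\kappa'\mu^2n$ for some $\kappa'<\kappa$ and all $n$.

**3.1 Lemma.** *Fix $k$ admissible sequences, and let $u$ be the product of their means. Suppose that each run for factor $j$ reveals, after its burn-in, an independent copy of the $j$th sequence, term by term. Then a valid procedure keeps its precision, its confidence and its bounds $R$ and $N$.*

*Proof.* For one sequence, choose $N'>N$ such that $F_i=\mu$ for $i\ge N'$. We build a chain whose states are $0,\dots,t-1$ and the possible segments $(F_1,\dots,F_i)$, $1\le i\le N'$. Put $f=0$ on the first $t$ states, and let $f$ of a segment be its last term.

The chain starts at 0, passes through $1,\dots,t-1$, and then extends the segment by one term at each step. It stays at a segment of length $N'$. In addition, at each step it is reset to 0 with probability $p>0$, independently of everything else. This chain is finite, irreducible and aperiodic.

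For $i\ge t$, let $J_i$ indicate that there is no reset at times $i-t+1,\dots,i$. Given the resets, $f(X_i)$ has mean $\mu J_i$. Hence $Ef(X_i)=\mu(1-p)^t$ for all $i\ge t$. This is also the stationary mean, so runs are unbiased.

Given the resets, a sum of $n$ retained values consists of initial sums of independent copies of $F$. Its conditional variance is at most $\kappa'\mu^2n$. Moreover $\operatorname{Var}J_i\le tp$, and $J_i,J_{i'}$ are independent for $|i-i'|\ge t$. Thus the relative MSE of a run is at most

$$\frac{\kappa'+2t^2p}{(1-p)^{2t}\,n},$$

and (1.1) holds for small $p$.

Until a reset occurs, a procedure sees exactly the experiment in the statement. Every finite record of that experiment has positive probability for the chains, so the bounds $R$ and $N$ carry over. The cost is bounded, so the probability of a reset tends to 0 with $p$. Letting $p\to0$ gives the precision and the confidence. ∎

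**3.2 Proposition.** *For every $\eta>0$, if $\varepsilon$ and $\alpha$ are small enough in terms of $\eta$, a valid procedure has $N\ge(2-\eta)\kappa k^2\varepsilon^{-2}\ln(1/\alpha)$.*

*Proof.* This is the usual two-point argument. For every factor, let $F_1,\dots,F_N$ be independent Bernoulli$(\mu)$ variables, and let $F_i=\mu$ afterwards. Such a sequence is admissible for both

$$\mu_-=\frac1{1+(1-\varepsilon)\kappa}\qquad\text{and}\qquad\mu_+=\mu_-(1-\varepsilon)^{-2/k}.$$

No output is accurate for both $\mu_-^k$ and $\mu_+^k$. So the procedure yields a test between the laws $P_\pm$ of $N$ Bernoulli$(\mu_\pm)$ trials, with both errors at most $\alpha$.

Let $P_0$ correspond to $\mu_0=(\mu_-+\mu_+)/2$, and let $\ell_\pm=\ln(P_0/P_\pm)$. Put $b=(\mu_+-\mu_-)/2$ and

$$I=\frac{Nb^2}{2\mu_-(1-\mu_+)}=(1+O(\varepsilon))\frac{N\varepsilon^2}{2\kappa k^2}.$$

The $O(\varepsilon)$ is uniform in $k,\kappa\ge1$. On $[\mu_-,\mu_+]$, the derivative of $\ln\frac{x}{1-x}$ is at most $1/(\mu_-(1-\mu_+))$. This gives $E_0\ell_\pm\le I$ and, for small $\varepsilon$, $\operatorname{Var}_0\ell_\pm\le4I$. By Jensen's inequality,

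$$2\alpha\ge\sum\min(P_-,P_+)=E_0e^{-\max(\ell_-,\ell_+)}\ge e^{-I-4\sqrt I}.$$

Thus $I\ge(1-o(1))\ln(1/\alpha)$ as $\alpha\to0$. ∎

The next construction forces many runs. On rare occasions, a run imitates for a long time a chain with a different mean. It then quickly cancels the accumulated error, which keeps the MSE small at all lengths simultaneously.

**3.3 Proposition.** *Let $r\ge4$ be an integer, and let $\varepsilon$ be small enough in terms of $r$. A valid procedure has $R\ge k$. If $R\le(m+1)k-l$ for integers $m\ge1$ and $1\le l\le k$, then*

$$\frac N{ml}\ge\frac{\kappa}{\varepsilon^2}\Big[\Big(1-\frac3r\Big)^2\Big(\frac l{4\alpha}\Big)^{1/m}-r(r+1)k\Big].$$

*Proof.* Put $B=(1-3/r)\kappa\varepsilon^{-2}$, $A=(r+1)B$ and $s_0=rkA$. Let $U\in\{0,\dots,N\}$ and $\zeta$ be independent, with

$$P(U\ge s)=\frac A{s_0+s}\quad(1\le s\le N),\qquad P(\zeta=1)=\frac1{r+1},\qquad P\Big(\zeta=-\frac1r\Big)=\frac r{r+1}.$$

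Then $E\zeta=0$, $E\zeta^2=1/r$ and $q:=P(U\ge1)\le1/(rk)$. Define

$$\varphi(n)=\min\big\{n,\ \max(0,\,U-r(n-U))\big\}.$$

This function grows with slope 1 until time $U$ and then falls to 0 with slope $-r$.

Let $a(z)=\frac12(1-\varepsilon)^z$. A *type* is a pair $(z,\sigma)$ with $z\in\{1,\dots,z_*\}$ and $\sigma=\pm1$, where $z_*\ge4$. With a type we associate $g=(1-\varepsilon)^\sigma-1$ and the sequence

$$F_i=a(z)\big[1+g\zeta\,(\varphi(i)-\varphi(i-1))\big].$$

Here $|g|\le\varepsilon/(1-\varepsilon)$, so $F_i\in[0,1]$ for small $\varepsilon$. Also $EF_i=a(z)$. We have $\varphi(n)\le n$, and $\varphi(n)=0$ unless $U>rn/(r+1)$. Therefore

$$\frac{\operatorname{Var}(F_1+\dots+F_n)}{a(z)^2}=\frac{g^2}{r}E\varphi(n)^2\le n\,g^2B\Big(1+\frac1r\Big)^2.$$

Since $(1-3/r)(1+1/r)^2<1$, the sequence is admissible for small $\varepsilon$.

Suppose that $s\ge1$ terms of a run have been read, and that they all equal $a(z)$. The likelihood of this observation is

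- $1-q$ under each of the two types $(z,\pm1)$;
- $P(\zeta=1,\,U\ge s)=B/(s_0+s)$ under each of the two types $(z-\sigma,\sigma)$;
- 0 under all other types.

For the last case, note that $U\ge1$ and $\zeta=-1/r$ put $F_1$ strictly between two consecutive values of $a$.

Now draw the types $(z_j,\sigma_j)$ of the $k$ factors independently and uniformly. By Lemma 3.1, the procedure fails with probability at most $\alpha$. Condition on its whole record, including its own randomness. The likelihood factorizes over the factors even if the moves are adaptive, so the types remain independent.

We have $u=2^{-k}(1-\varepsilon)^S$, where $S=\sum_jz_j$. No output is accurate for two values of $S$ which differ by 2 or more. If some factor has no run, its $z_j$ is still uniform, and the conditional probability of failure is at least $1-2/z_*$. As $z_*$ is arbitrary, $R\ge k$.

Let $\mathcal E$ be the event that, for each $j$, all terms read for factor $j$ equal one number $a(\hat z_j)$ with $1<\hat z_j<z_*$. This event is determined by the record. It occurs if no $z_j$ is an endpoint and all runs have $U=0$. Since $R\le2mk$,

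$$P(\mathcal E)\ge(1-2/z_*)^k(1-q)^{2mk}\ge(1-2/z_*)^k(1-2/r)^m. \tag{3.4}$$

Fix a record in $\mathcal E$ in which every factor has a run. Put $w_j=\prod B/(s_0+n_i)$, where $n_i$ ranges over the lengths of the runs for factor $j$. Conditionally, the variables $z_j-\hat z_j$ are independent and symmetric, with values in $\{-1,0,1\}$. The odds of a nonzero value are at least $w_j$.

Given that some of these variables are nonzero, their sum is nonzero with probability at least $1/2$, and the two signs are equally likely. The output is inaccurate either for all positive sums or for all negative sums. Hence the conditional probability of failure is at least

$$\frac14\Big(1-\prod_j\frac1{1+w_j}\Big)\ge\frac14\cdot\frac{\sum_jw_j}{1+\sum_jw_j}. \tag{3.5}$$

The $l$ factors with the fewest runs have at most $ml$ runs in total. Otherwise each remaining factor would have at least $m+1$ runs, and the total would exceed $(m+1)k-l$. In the product of the $w_j$ over these $l$ factors, insert extra terms $B/s_0\le1$ until there are exactly $ml$ terms. Two applications of the inequality of arithmetic and geometric means give

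$$\sum_jw_j\ge\Sigma:=l\Big(\frac{B}{s_0+N/(ml)}\Big)^m.$$

As $\Sigma\le lB/s_0\le1/r$, the bound (3.5) is at least $(1-1/r)\Sigma/4$. This lower bound also holds for records in which some factor has no run. Multiply by (3.4) and let $z_*\to\infty$. We get $4\alpha\ge(1-3/r)^m\Sigma$, that is,

$$\frac N{ml}\ge\Big(1-\frac3r\Big)B\Big(\frac l{4\alpha}\Big)^{1/m}-s_0.$$

It remains to substitute the values of $B$ and $s_0$. ∎

## 4 Proof of the Main Theorem

For part (a), put

$$h=\frac{\eta}{15000},\qquad v=\frac\kappa n\Big(1+\frac\kappa n\Big),\qquad\theta=\frac{2L}{m\sqrt v\,(G+hH)}. \tag{4.1}$$

By (1.1), the runs satisfy (2.1). The condition on $n$ gives $\kappa/n\le\varepsilon^2$ and

$$\sqrt v\,(G+H)\le\varepsilon\sqrt{\frac{1+\varepsilon^2}{1+\eta}}.$$

Note that $1+3000h=1+\eta/5<\sqrt{1+\eta}$. Hence, for $\varepsilon$ small in terms of $\eta$,

$$\sqrt v\,(G+H)\le h\qquad\text{and}\qquad(1+3000h)\sqrt v\,(G+H)\le\ln(1+\varepsilon).$$

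Theorem 2.5 now gives (a), provided that also $C\ge\max(k_0(h),350/h^2)$.

Part (b) follows from Proposition 3.2 and from Proposition 3.3 with $r=\lceil6/\eta\rceil$. ∎

*Proof of Corollary 1.3.* Take $m=1+\lceil\beta\rceil$. For large $k$ we have $m\le L=o(k)$, and

$$H^2=(4k^{1+\beta})^{1/m}\le2k=o(G^2).$$

Apply (a) with the least permitted $n$, and let $\eta$ tend to 0 slowly. This gives the stated $R$ and $N$.

For the converse, apply (b) with $\eta=1/2$, with $\lceil\beta\rceil$ in place of $m$, and with $l=\lfloor\gamma k\rfloor$. The first term in the bracket is of order $k^{(1+\beta)/\lceil\beta\rceil}$. It dominates $Ck$, because $1+\beta>\lceil\beta\rceil$. ∎

*Proof of Corollary 1.4.* Fix $\eta=1/2$. For the upper bound we may assume $k\ge C$, after adding constant factors equal to 1. Take

$$m=\min\big(\lfloor L\rfloor,\ 1+\lceil L/\ln K\rceil\big).$$

In the first case $m\ge L/2$, and in the second $ke^L\le K^m$. In both cases $H^2\le e^2K$. So (a) permits $n=O(\kappa\varepsilon^{-2}kL/m+t)$. The cost is at most $2mk(t+n)$, which has the required order.

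Conversely, let a valid procedure have cost at most $T$. We can take $N=T$ and $R=\lfloor T/t\rfloor$. By (b),

$$T\ge kt\qquad\text{and}\qquad T\ge\kappa k^2\varepsilon^{-2}\ln(1/\alpha).$$

Put $m=\lceil T/(kt)\rceil\le2T/(kt)$. Then $R\le mk$ and $N\le mkt$, so (b) with $l=k$ gives

$$t\ge\kappa\varepsilon^{-2}\Big[\frac12\Big(\frac k{4\alpha}\Big)^{1/m}-Ck\Big].$$

It follows that $(4\alpha)^{-1/m}\le2CK$. Since $K\ge2$, we obtain $m\ge cL/\ln K$ with a universal $c>0$. Hence $T\ge c\,ktL/(2\ln K)$, and the three lower bounds on $T$ together prove the claim. ∎
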